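# The Markov Preorder with Detailed Balance: All the Second Laws for Many Copies with a Bath

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which changes of a positive distribution on a finite set can be produced by one continuous-time Markov chain with constant rates and detailed balance. The chain may couple many independent copies of the system to each other and to a bath, which starts in equilibrium and is discarded at the end. We find one necessary inequality for each Cressie–Read divergence. It sharpens the decrease of that divergence, and for the Kullback–Leibler divergence it is the Shiraishi–Saito bound. If all these inequalities are strict and the two limiting divergences strictly decrease, then every sufficiently large number of copies can be converted exactly, with a bath of one bit. This bit cannot always be omitted. For the Markov order, where the chain may be changed on the way, strict decrease of all Cressie–Read divergences, including the limiting ones, suffices for many copies without a bath.

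## 1. Introduction

### 1.1. A Bit of History: Relaxation and Its Laws

A system left alone relaxes, and nobody adjusts its transition rates while it does so.

In 1963, I. Csiszár and T. Morimoto found a large class of divergences that decrease in every Markov process with a given equilibrium $P^*$.

In 2010, A.N. Gorban, P.A. Gorban and G. Judge [1] used additivity for independent systems to single out from this class the Cressie–Read (CR) family and the mixtures of the Shannon and Burg divergences. They also defined two relations. The *Markov preorder* $P\succ^0Q$ means that one chain with constant rates takes $P$ to $Q$. The *Markov order* $P\succ Q$ is its closed transitive closure. They proved that chains with detailed balance generate the whole Markov order.

In 2019, N. Shiraishi and K. Saito [2] showed that a single chain with detailed balance obeys more than the second law:
$$D_{\rm KL}(P\|P^*)-D_{\rm KL}(Q\|P^*)\ge D_{\rm KL}(P\|Q). \tag{1}$$
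Thus detailed balance, which leaves no trace in the order, restricts the preorder.

In 2021, X. Mu, L. Pomatto, P. Strack and O. Tamuz [3] proved that, generically, a stochastic matrix preserving equilibrium takes many copies of $P$ to as many copies of $Q$ exactly when all Rényi (equivalently, CR) divergences strictly decrease.

Inequality (1) is additive too, so taking many copies does not remove it. This joins the two themes of [1] in one question: *what are all the laws of the Markov preorder with detailed balance that survive the joining of independent systems?*

### 1.2. Key Points

All distributions are positive and all state spaces are finite. Put $x_i=p_i/p_i^*$ and $y_i=q_i/p_i^*$. The laws are $G_\lambda\ge0$ for $\lambda\in\mathbb R$, where
$$
G_\lambda(P,Q)=
\begin{cases}
\lambda^{-2}\sum_i p_i\,(x_i^\lambda-y_i^\lambda), & \lambda\le-1,\\[2pt]
\lambda^{-1}\sum_i (p_i-q_i)\,y_i^\lambda, & -1\le\lambda\le1,\\[2pt]
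\lambda^{-2}\sum_i q_i\,(x_i^\lambda-y_i^\lambda), & \lambda\ge1.
\end{cases}\tag{2}
$$
At zero we take the limit $G_0=\sum_i(p_i-q_i)\ln y_i$.

1. The laws hold for any number of copies and any bath (Theorem 1).
2. There are no more laws when a bath is allowed. Strict inequalities, including those for the extreme values of $x$ and $y$, give exact conversion of many copies with one bit (Theorem 2).
3. No interval of $\lambda$ can be dropped, and neither can the bit (Propositions 1 and 2).
4. For many copies the Markov order is, up to boundary cases, the order given by the CR family. A number of reversible chains independent of the number of copies suffices, but this number is unbounded even for two-state systems (Theorem 3).

### 1.3. Structure of the Paper

Section 2 derives the laws. Section 3 states the converse and proves the lemma that constructs the chains. Section 4 contains examples, Section 5 treats the Markov order, and Section 6 discusses related work. The large-deviation parts of the proofs are in the Appendix.

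## 2. The Laws of Relaxation

### 2.1. Relaxation with a Bath

**Definition 1.** A *bath* is a finite set with a positive distribution $R^*$. We say that $P$ *relaxes to* $Q$ with this bath if some chain on the product space, with constant rates in detailed balance with $P^*\otimes R^*$, takes $P\otimes R^*$ at time $0$ to a distribution with marginal $Q$ at time $1$. "With one bit" means $R^*=(\frac12,\frac12)$. "Without a bath" means that the bath is a single point.

Relaxation without a bath is the Markov preorder restricted to reversible chains. As in [1], chains need not be irreducible. The equilibrium of $N$ copies is $(P^*)^{\otimes N}$. The rates may depend on $N$, and no locality is imposed. We call the ratio of a probability to its equilibrium value a *level*.

### 2.2. Comparison with the Cressie–Read Divergences

The CR divergences are
$$H_\lambda(P)=\frac1{\lambda(\lambda+1)}\sum_ip_i(x_i^\lambda-1),$$
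with the Kullback–Leibler and Burg limits at $\lambda=0$ and $\lambda=-1$. The limiting members are $H_{\infty}(P)=\max_i x_i-1$ and $H_{-\infty}(P)=\max_i x_i^{-1}-1$.

The derivative of $H_\lambda$ at $Q$ in the direction $P-Q$ is
$$T_\lambda=\lambda^{-1}\sum_i(p_i-q_i)y_i^\lambda .$$
For $|\lambda|\le1$ we have $G_\lambda=T_\lambda$. The law then says that $H_\lambda(P)-H_\lambda(Q)$ is at least the Bregman divergence of $H_\lambda$ between $P$ and $Q$. For $\lambda=0$ this is (1). For $|\lambda|>1$ the law implies $H_\lambda(P)\ge H_\lambda(Q)$ by Hölder's inequality.

In all three ranges, $G_\lambda$ is a smooth convex function of $P$ that vanishes at $P=Q$ and has linear part $T_\lambda$. Hence, for fixed $Q$ and $\lambda$,
$$T_\lambda\le G_\lambda\le T_\lambda+O(|P-Q|^2)\quad (P\to Q), \tag{3}$$
and the left inequality holds for all $P$.

### 2.3. Necessity

**Theorem 1.** *If $P^{\otimes N}$ relaxes to $Q^{\otimes N}$ for some $N$ and some bath, then $G_\lambda(P,Q)\ge0$ for all real $\lambda$.*

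We first isolate the inequalities.

**Lemma 1.** *Let $X$ have distribution $P^*$, and let $Z$ be another finite-valued random variable. Put $x=x_X$, $y=y_X$ and $z=\mathbb E[x|Z]$. If $y=\mathbb E[z|X]$, then all $G_\lambda\ge0$. If moreover $z$ is not a function of $X$, then all $G_\lambda>0$.*

*Proof.* Jensen's inequality, conditionally on $X$ or on $Z$, gives
$$
\begin{array}{ll}
\mathbb E\,yx^\lambda=\mathbb E\,zx^\lambda\ge \mathbb E\,z^{1+\lambda}\ge \mathbb E\,y^{1+\lambda}, & \lambda\ge1,\\[2pt]
\mathbb E\,xy^\lambda\ge \mathbb E\,xz^\lambda=\mathbb E\,z^{1+\lambda}\ge \mathbb E\,y^{1+\lambda}, & 0<\lambda\le1,\\[2pt]
\mathbb E\,x\ln y\ge \mathbb E\,x\ln z=\mathbb E\,z\ln z\ge \mathbb E\,y\ln y, & \lambda=0,\\[2pt]
\mathbb E\,xy^\lambda\le \mathbb E\,xz^\lambda=\mathbb E\,z^{1+\lambda}\le \mathbb E\,y^{1+\lambda}, & -1\le\lambda<0,\\[2pt]
\mathbb E\,xy^\lambda\le \mathbb E\,xz^\lambda=\mathbb E\,z^{1+\lambda}\le \mathbb E\,x^{1+\lambda}, & \lambda\le-1.
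\end{array}
$$
These are the laws. If $z$ is not a function of $X$, the last inequality is strict in the first three lines, and the first inequality is strict in the other two. ∎

*Proof of Theorem 1.* For $\lambda\ne0$ the law compares two sums, each multiplicative under tensor products. The case $\lambda=0$ follows by continuity. So we may take $N=1$.

Let $\xi_t$ be the stationary chain of the system and the bath, with generator $L$. By detailed balance, the levels at time $t$ are $e^{tL}x$. Let $X$ be the system component of $\xi_0$, and let $Z=\xi_{1/2}$. Reversibility gives $z=(e^{L/2}x)(Z)$, so $\mathbb E[z|\xi_0]=(e^Lx)(\xi_0)$. Averaging over the bath gives $\mathbb E[z|X]=y$, and Lemma 1 applies. ∎

**Remark.** Detailed balance is essential. The cycle $A_1\to A_2\to A_3\to A_1$ with equal rates rotates and contracts $P-P^*$. For a suitable rate it makes a half turn in unit time, so $Q-P^*=-c(P-P^*)$ with $c>0$. Then $P\succ^0Q$, but $G_1<0$ if $P\neq P^*$. No number of copies and no bath allow one reversible chain to make this change.

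## 3. The "No More Laws" Theorem

### 3.1. Sufficiency

**Theorem 2.** *Let $G_\lambda(P,Q)>0$ for all real $\lambda$, and let $\max x_i>\max y_i$ and $\min x_i<\min y_i$.*

*(a) For all sufficiently large $N$, $P^{\otimes N}$ relaxes to $Q^{\otimes N}$ with one bit.*

*(b) Suppose in addition that $T_\lambda>0$ for $\lambda<-1$, and that $x_i<y_i$ wherever $y_i$ is minimal. Then the same holds without a bath.*

The proof is in the Appendix.

**Corollary 1.** *Among pairs of positive distributions, the set where all $G_\lambda\ge0$ is the closure of the set of pairs for which some number of copies relaxes with some bath. It is also the closure of the set of pairs for which all large numbers of copies relax with one bit.*

*Proof.* Both closures satisfy the laws by Theorem 1. Conversely, let all $G_\lambda(P,Q)\ge0$.

Suppose $Q\ne P^*$. Then $G_\lambda(P^*,Q)<0$ for every $\lambda$. For $|\lambda|\ge1$ this is Jensen's inequality. For $|\lambda|\le1$ it follows from
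$$G_\lambda(P^*,Q)=\sum_i p_i^*(1-y_i)\frac{y_i^\lambda-1}{\lambda}.$$
Put $P_\varepsilon=P+\varepsilon(P-P^*)$ for small $\varepsilon>0$. By convexity,
$$G_\lambda(P_\varepsilon,Q)\ge(1+\varepsilon)G_\lambda(P,Q)-\varepsilon G_\lambda(P^*,Q)>0.$$
Letting $\lambda\to\pm\infty$ in $H_\lambda(P)\ge H_\lambda(Q)$ gives $\max x_i\ge\max y_i>1$ and $\min x_i\le\min y_i<1$. These comparisons become strict for $P_\varepsilon$, so Theorem 2 applies to $(P_\varepsilon,Q)$.

If $Q=P^*$, approximate it by $P^*+\varepsilon(P-P^*)$. This is reached by a reversible chain $\dot P=c(P^*-P)$ acting on each copy separately. ∎

In particular, let $F(P,Q,P^*)$ be continuous, additive for independent systems, and non-negative whenever $P$ relaxes to $Q$ with one bit. Then the inequality $F\ge0$ is a consequence of the laws.

### 3.2. From a Transport Plan to a Reversible Chain

The main difficulty is to reach exponentially many prescribed values exactly with one matrix exponential. The next lemma reduces this to a linear problem.

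Consider finitely many nodes $\nu$ with equilibrium masses $\rho_\nu$, initial levels $x_\nu$ and target levels $y_\nu$, all positive. A node is a *donor* if $x_\nu>y_\nu$ and an *acceptor* if $x_\nu<y_\nu$. Put $d_\nu=\rho_\nu|x_\nu-y_\nu|$. A *plan* is a family of flows $J_{ij}\ge0$ from donors $i$ to acceptors $j$ with $\sum_jJ_{ij}=d_i$ and $\sum_iJ_{ij}=d_j$. Its *edges* are the pairs with $J_{ij}>0$.

**Lemma 2.** *Let $K\ge4+2\ln(x_i/y_i)$ for all donors. Suppose that a plan satisfies*
$$2Ky_j\le x_i\ \text{ on every edge},\qquad \sum_jJ_{ij}y_j\le\tfrac18d_iy_i\ \text{ for every donor}. \tag{4}$$
*Then a chain with constant rates, in detailed balance with $\rho$, takes the levels $x$ to the levels $y$ in unit time.*

*Proof.* Give each edge a conductance $c_{ij}=c_{ji}\in[0,KJ_{ij}/x_i]$. The Master equation for the levels is
$$\rho_\nu\dot z_\nu=\sum_\mu c_{\nu\mu}(z_\mu-z_\nu),\qquad z(0)=x.$$
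Its solution is positive. Put $\kappa_\nu=\sum_\mu c_{\nu\mu}/\rho_\nu$, so that $\dot z_\nu\ge-\kappa_\nu z_\nu$. The realized flows are
$$F_{ij}(c)=c_{ij}\int_0^1(z_i-z_j)\,dt.$$

Project $c+J-F(c)$ onto the box of admissible conductances. By Brouwer's theorem this map has a fixed point. There no $c_{ij}$ is zero, since that would give $F_{ij}=0<J_{ij}$. Hence $F_{ij}\le J_{ij}$ on every edge, with equality unless $c_{ij}$ is maximal. Consequently $z_i(1)\ge y_i$ for donors and $z_j(1)\le y_j$ for acceptors.

For an acceptor, (4) gives $\kappa_j\le d_j/(2y_j\rho_j)\le\frac12$. Therefore
$$z_j(t)\le e^{1/2}z_j(1)\le2y_j\qquad(0\le t\le1).$$

Suppose $F_{ik}<J_{ik}$ on some edge. Then $c_{ik}$ is maximal, so
$$\int_0^1z_i\,dt<\frac{x_i}K+2y_k\le\frac{2x_i}K. \tag{5}$$
Every edge $ij$ at this donor either has maximal conductance or satisfies $J_{ij}=F_{ij}\le2c_{ij}x_i/K$. In both cases
$$\frac{KJ_{ij}}{2x_i}\le c_{ij}\le\frac{KJ_{ij}}{x_i}.$$
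Also $\int_0^1z_i\,dt\ge x_i\int_0^1e^{-\kappa_it}dt\ge x_i/(1+\kappa_i)$. By (5), $\kappa_i>K/2-1\ge1+\ln(x_i/y_i)$. Solving the equation for $z_i$ now gives
$$z_i(1)\le x_ie^{-\kappa_i}+2\,\frac{\sum_jc_{ij}y_j}{\sum_jc_{ij}}\le\frac{y_i}e+\frac4{d_i}\sum_jJ_{ij}y_j\le\Big(\frac1e+\frac12\Big)y_i<y_i.$$
This is a contradiction. So $F=J$, and $z(1)=y$. ∎

The nodes may be disjoint blocks of states on which both levels are constant. Give the transition from a state of block $\nu$ to a state $b$ of block $\mu$ the rate $c_{\nu\mu}p_b^*/(\rho_\nu\rho_\mu)$. This chain is reversible, and its levels stay constant on blocks and obey the same equation.

## 4. What Can Be Omitted?

### 4.1. No Interval of Laws

**Proposition 1.** *For every interval $]a,b[$ there is a pair on four states that satisfies the laws for all $\lambda\notin\,]a,b[$ and violates one of the remaining laws.*

*Proof.* Let $P^*$ be uniform and $Q=(8,4,2,1)/15$. For a quadratic polynomial $g$, define $\Delta$ by
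$$\Delta_1r^3+\Delta_2r^2+\Delta_3r+\Delta_4=(r-1)g(r),$$
and put $P=Q+\varepsilon\Delta$. Then
$$T_\lambda=\varepsilon\Big(\frac4{15}\Big)^\lambda\,\frac{2^\lambda-1}\lambda\,g(2^\lambda).$$
Take $g(r)=(r-2^a)(r-2^b)$. By (3), the laws hold outside $]a,b[$, and the law at $(a+b)/2$ fails for small $\varepsilon>0$. ∎

The choice $g=r^2-r+1$, $\varepsilon=1/30$ illustrates Theorem 2(b). It gives
$$P=(17,6,6,1)/30,\qquad Q=(16,8,4,2)/30.$$
Since $17+6<16+8$, no doubly stochastic matrix takes $P$ to $Q$. Nevertheless, for all large $N$ one reversible chain takes $P^{\otimes N}$ exactly to $Q^{\otimes N}$ without a bath.

### 4.2. Not the Bit

**Proposition 2.** *There is a pair on three states that satisfies the assumptions of Theorem 2(a), but for which no number of copies relaxes without a bath.*

*Proof.* Let $M=30$, $\varepsilon=2^{-M}$ and $P^*=(2M,1,M)/(3M+1)$. A common factor in $x$ and $y$ affects neither the laws nor relaxation, so we omit normalization and take $x=(\varepsilon,2\varepsilon,1)$.

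Let $Z=1$ in the second state and $Z=2$ in the third. In the first state let $Z$ be $1$ or $2$ with equal probabilities. In the notation of Lemma 1,
$$z_1=\varepsilon\,\frac{M+2}{M+1},\qquad z_2=\frac{1+\varepsilon}2,\qquad y=\Big(\frac{z_1+z_2}2,\ z_1,\ z_2\Big).$$
All $G_\lambda$ are positive by that lemma, and the inequalities for the extreme levels are strict.

Suppose $e^Lx^{\otimes N}=y^{\otimes N}$ for a reversible generator $L$. Let $b=(2,\dots,2)$, whose equilibrium mass is $\beta=(3M+1)^{-N}$. Put $f(t)=(e^{tL}x^{\otimes N})(b)$, so that $f(1)=z_1^N$.

By the spectral theorem, the return probability to $b$ is always at least $\beta$. Hence $0<f(t)\le z_1^N/\beta$ on $[0,1]$. For $\operatorname{Re}t\ge0$ the operator $e^{tL}$ is a contraction in the equilibrium $L^2$ norm, so $|f(t)|\le\beta^{-1/2}$.

The map $\sqrt{t^2-1}$ takes the right half-plane slit along $[0,1]$ onto the right half-plane. It sends the slit to $[-i,i]$ and the point $2$ to $\sqrt3$. The harmonic measure of the slit at $2$ is therefore $1/3$. Since $\ln|f|$ is subharmonic and bounded above,
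$$f(2)\le(z_1^N/\beta)^{1/3}(\beta^{-1/2})^{2/3}=\big(z_1(3M+1)^2\big)^{N/3}.$$

On the other hand, $y_i\ge\frac14\varepsilon^Mx_i^{-M}$ in each of the three states. By Jensen's inequality,
$$f(2)=(e^Ly^{\otimes N})(b)\ge(\varepsilon^M/4)^Nf(1)^{-M}\ge(4e)^{-N}.$$
Together these bounds give $(4e)^{-3}\le2^{1-M}(3M+1)^2$, which is false for $M=30$. ∎

## 5. The Markov Order for Many Copies

The additional laws disappear if the chain may be changed on the way.

**Theorem 3.** *(a) Let $H_\lambda(P)>H_\lambda(Q)$ for all $\lambda\in[-\infty,\infty]$. There is an integer $k$ such that, for all large $N$, $Q^{\otimes N}$ is a limit of distributions obtained from $P^{\otimes N}$ by $k$ consecutive relaxations without a bath. In particular, $P^{\otimes N}\succ Q^{\otimes N}$.*

*(b) If $k$ relaxations suffice in this sense for some $N$, even with a fresh bath for each, then*
$$\sum_ip_i^*\,(p_i/q_i)^{1/k}\le1. \tag{6}$$

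*Proof.* Part (a) is proved in the Appendix. For (b), let $x^{(0)},\dots,x^{(k)}$ be the successive levels of the $N$ copies. The law $G_{-1}\ge0$ says that $\mathbb E[x^{(l-1)}/x^{(l)}]\le1$, where the expectation is taken in equilibrium. By Hölder's inequality, $\mathbb E[(x^{(0)}/x^{(k)})^{1/k}]\le1$. Pass to the limit and take the $N$th root. ∎

Conversely, $P^{\otimes N}\succ Q^{\otimes N}$ implies $H_\lambda(P)\ge H_\lambda(Q)$, because these divergences are Lyapunov functions and are additive after rescaling [1].

No $k$ serves all pairs. Take
$$P^*=(\tfrac12,\tfrac12),\qquad P=(\tfrac34,\tfrac14),\qquad Q=(\tfrac14+\varepsilon,\tfrac34-\varepsilon).$$
Part (a) applies for $0<\varepsilon<\frac14$. But as $\varepsilon\to0$, the left side of (6) tends to $\cosh(k^{-1}\ln3)>1$.

## 6. History of the Problem

The law $G_1\ge0$ is an immediate consequence of the spectral theorem. The law $G_0\ge0$ is due to Shiraishi and Saito [2]. Their argument also uses the middle of the time interval, and the corresponding inequality for a classical channel followed by its Bayes reversal appears in Li and Winter [4]. Lemma 1 applies this idea to other powers. To our knowledge, the full family (2) and the converse are new.

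Rényi divergences were interpreted as a family of second laws by Brandão et al. [5]. The closest converse theorem is that of Mu et al. [3], extended to several distributions by Farooq et al. [6]. The comparison of large-deviation exponents in the Appendix follows this line of work. These theorems provide a stochastic matrix, with no claim that a continuous-time process realizes it. For positive distributions on a finite set with a common equilibrium, Theorem 3(a) strengthens the sufficiency part of [3] to the Markov order.

Lostaglio and Korzekwa [7] gave a finite test for the Markov order of one copy, under the name of continuous thermomajorization. Czartowski et al. [8] and Son and Ng [9] showed how an auxiliary system in equilibrium lets Markovian protocols imitate general thermal operations. Their protocols change in time. By Theorem 1, no auxiliary system in equilibrium can do the same for one reversible chain.

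## 7. Conclusion

Does one reversible chain obey more laws than the Markov order? It does, however many copies it couples. When a bath is allowed, the laws are exactly (2), up to closure, and one bit is as good as any bath. When the chain may be changed, only the CR inequalities remain.

The case without a bath is not completely solved here. Theorem 2(b) gives a sufficient condition which, apart from boundary cases, differs from the necessary one only for $\lambda<-1$. Proposition 2 shows that some further restriction is real.

## References

1. Gorban, A.N.; Gorban, P.A.; Judge, G. Entropy: The Markov ordering approach. *Entropy* **2010**, *12*, 1145–1193.
2. Shiraishi, N.; Saito, K. Information-theoretical bound of the irreversibility in thermal relaxation processes. *Phys. Rev. Lett.* **2019**, *123*, 110603.
3. Mu, X.; Pomatto, L.; Strack, P.; Tamuz, O. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* **2021**, *89*, 475–506.
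4. Li, K.; Winter, A. Squashed entanglement, $k$-extendibility, quantum Markov chains, and recovery maps. *Found. Phys.* **2018**, *48*, 910–924.
5. Brandão, F.; Horodecki, M.; Ng, N.H.Y.; Oppenheim, J.; Wehner, S. The second laws of quantum thermodynamics. arXiv:1305.5278.
6. Farooq, M.U.; Fritz, T.; Haapasalo, E.; Tomamichel, M. Matrix majorization in large samples. arXiv:2301.07353.
7. Lostaglio, M.; Korzekwa, K. Continuous thermomajorization and a complete set of laws for Markovian thermal processes. arXiv:2111.12130.
8. Czartowski, J.; de Oliveira Junior, A.; Korzekwa, K. Thermal recall: Memory-assisted Markovian thermal processes. arXiv:2303.12840.
9. Son, J.; Ng, N.H.Y. A hierarchy of thermal processes collapses under catalysis. arXiv:2303.13020.
10. Cover, T.M.; Thomas, J.A. *Elements of Information Theory*, 2nd ed.; Wiley, 2006; Section 11.1.
11. Sion, M. On general minimax theorems. *Pacific J. Math.* **1958**, *8*, 171–176.

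## Appendix

### A.1. Types

For a distribution $\tau$ in the closed simplex put
$$m(\tau)=-D_{\rm KL}(\tau\|P^*),\qquad u(\tau)=\sum_i\tau_i\ln x_i,\qquad v(\tau)=\sum_i\tau_i\ln y_i.$$
The function $m$ is continuous and concave. We have $m+u=-D_{\rm KL}(\tau\|P)$ and $m+v=-D_{\rm KL}(\tau\|Q)$.

A *type* is the empirical distribution of a sequence of length $N$. With $n$ states there are at most $(N+1)^n$ types. The sequences of type $\tau$ form a block with [10]
$$(N+1)^{-n}e^{Nm}\le\rho_\tau\le e^{Nm},\qquad x_\tau=e^{Nu},\qquad y_\tau=e^{Nv}.$$

By the Gibbs variational formula,
$$\varphi_s(a):=\ln\sum_ip_i^*x_i^ay_i^{s-a}=\max_\tau\,[\,m+au+(s-a)v\,]. \tag{7}$$
This function is convex in $a$. Since $\varphi_1(0)=\varphi_1(1)=0$, we have $\varphi_1(a)\ge0$ for $a\notin\,]0,1[$.

Put $s=1+\lambda$. The strict laws state that $\varphi_s(\min\{0,s\})>\varphi_s(1)$ for $s<1$, and $\varphi_s(\max\{1,s-1\})>\varphi_s(0)$ for $s>1$. By convexity,
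$$\varphi_s(a)>\varphi_s(1)\qquad(s<1,\ a\le\min\{0,s\}), \tag{8}$$
$$\varphi_s(a)>\varphi_s(0)\qquad(s>1,\ a\ge\max\{1,s-1\}). \tag{9}$$
Under the assumptions of Theorem 2(b), inequality (8) holds for all $s<1$ and $a\le0$.

### A.2. Sinks and Sources

Below, $m,u,v$ are values at $\tau$, and $m',u',v'$ are values at a second distribution $\sigma$.

**Lemma 3.** *Assume the hypotheses of Theorem 2(a).*

*(i) Every $\tau\ne P$ with $u\ge v$ has a "sink" $\sigma$ such that*
$$u'<v',\qquad u'<v,\qquad m+u<m'+v',\qquad m+u<m'+v.$$
*Under the hypotheses of Theorem 2(b), we may also require $v'<v$.*

*(ii) Every $\tau\ne Q$ has a "source" $\sigma$ such that*
$$v'<u',\qquad v<u',\qquad m+2v<m'+u'+v',\qquad m+v<m'+u'.$$

*Proof.* In each inequality, the right side minus the left side is continuous and concave in $\sigma$. By the minimax theorem [11], finitely many such functions are simultaneously positive somewhere if every non-zero, non-negative combination of them has a positive maximum. Use weights $\alpha,\beta,\theta,\theta'$ in the order listed.

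(i) If $\theta=\theta'=0$, take the vertex where $x_i$ is minimal and use $\min x_i<\min y_i$. Otherwise normalize $\theta+\theta'=1$. By (7), the maximum is
$$\varphi_s(a)-[\,m+u+(s-1)v\,], \tag{10}$$
where $s=\theta-\beta\le1$ and $a=-\alpha-\beta\le\min\{0,s\}$. For $s<1$ the bracket is at most $\varphi_s(1)$, so (10) is positive by (8). For $s=1$ the bracket equals $-D_{\rm KL}(\tau\|P)<0$, while $\varphi_1(a)\ge0$.

Under the hypotheses of (b), use instead the inequalities
$$u'<v',\qquad v'<v,\qquad m+u<m'+v',$$
which imply the other two, with weights $\alpha,\beta,\theta$. On the face where $v$ is minimal we have $u<v$, so $\tau$ is not on this face. A vertex of the face therefore settles the case $\theta=0$. For $\theta=1$ the maximum is (10) with $s=1-\beta$ and $a=-\alpha$, and it is positive as before.

(ii) If $\theta=\theta'=0$, take the vertex where $x_i$ is maximal. If $\theta+\theta'=1$, the maximum is
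$$\varphi_s(a)-[\,m+sv\,],$$
where $s=1+\beta+\theta$ and $a=1+\alpha+\beta\ge\max\{1,s-1\}$. For $s>1$ the bracket is at most $\varphi_s(0)$, and (9) applies. For $s=1$ it equals $-D_{\rm KL}(\tau\|Q)<0$, while $\varphi_1(a)\ge0$. ∎

### A.3. Proof of Theorem 2

Write $A\ll B$ if $A\le e^{-cN}B$ for large $N$, with $c>0$ independent of $N$ and of the types involved. Polynomial factors, and hence sums over types, do not affect this relation.

*Step 1: roots and parents.* Since $G_0>0$, we have $P\ne Q$ and
$$u(P)>v(P)>v(Q)>u(Q).$$
Choose open neighborhoods $U_P$ of $P$ and $U_Q$ of $Q$ on which these inequalities persist with a uniform margin. The types in these neighborhoods are the *roots*. Those in $U_P$ are donors, those in $U_Q$ are acceptors, and
$$y_j\ll y_i\quad\text{for a root donor } i \text{ and a root acceptor } j. \tag{11}$$

Cover the compact set $\{u\ge v\}\setminus U_P$ by finitely many open sets $V$, each with one sink from Lemma 3(i). Take them so small that the inequalities hold with a uniform margin even when $m+u$ and $v$ are evaluated at different points of $V$. Similarly, cover $\{u\le v\}\setminus U_Q$ by finitely many open sets, each with one source. The conditions on sinks and sources are open. For large $N$ we may therefore take them to be distinct types with full support, with a margin $\delta>0$ independent of $N$.

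Assign each non-root donor or acceptor type to one member of its cover that contains it. The corresponding sink or source is its *parent*. Types with $u=v$ remain isolated.

If $i$ and $i'$ are children of a sink $j$, possibly equal, then
$$x_j\ll y_j,\qquad x_j\ll y_i,\qquad \rho_ix_i\ll\rho_jy_j,\qquad \rho_{i'}x_{i'}\ll\rho_jy_i. \tag{12}$$
If $j$ is a child of a source $i$, then
$$y_i\ll x_i,\qquad y_j\ll x_i,\qquad \rho_jy_j^2\ll\rho_ix_iy_i,\qquad \rho_jy_j\ll\rho_ix_i. \tag{13}$$

*Step 2: the plan.* By (12) and (13), $d_{\rm child}\ll d_{\rm parent}$. Hence the parent relation has no cycles, and the recursion
$$r_\nu=d_\nu-\sum_{\mu\text{ a child of }\nu}r_\mu$$
gives $0\le r_\nu\le d_\nu$ for large $N$. Put the flow $r_\nu$ between each non-root $\nu$ and its parent. Every non-root then has total flow $d_\nu$, and every root lacks $r_\nu$.

The sums of $d_\nu$ over donors and over acceptors are equal, and each flow contributes equally to both sides. So the root donors and the root acceptors lack the same total amount. Match these amounts arbitrarily. This completes a plan.

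*Step 3: proof of (b).* We may take $K=O(N)$ in Lemma 2. It is then enough to check on every edge that
$$y_j\ll x_i,\qquad J_{ij}y_j\ll d_iy_i. \tag{14}$$
Both relations hold if $y_j\ll y_i$. This covers the edges between roots, by (11). Under the hypotheses of (b) it also covers the edges from a donor to its sink, because $v'<v$. On an edge from a source $i$ to its child $j$, (13) gives $y_j\ll x_i$ and
$$J_{ij}y_j\le\rho_jy_j^2\ll\rho_ix_iy_i\le2d_iy_i.$$
Lemma 2 proves (b).

*Step 4: proof of (a).* Only the edges from a donor to its sink need a new argument. Add the bit, and split each sink $j$ by its value into two blocks $j0$ and $j1$. Each has mass $\rho_j/2$ and initial level $x_j$. Every other type remains one block.

Attach the edges from the children of $j$ to $j0$, and all its other edges to $j1$. The target levels that correspond to this plan are
$$y_{j0}=x_j+\frac{2(d_j-r_j)}{\rho_j},\qquad y_{j1}=x_j+\frac{2r_j}{\rho_j}.$$
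Here $d_j-r_j\le\sum_{i'}\rho_{i'}x_{i'}$, with the sum over the children of $j$. By (12), $y_{j0}\ll y_i$ for every child $i$, so (14) holds on the edges into $j0$. Since $y_{j1}\le2y_j$, it still holds on all other edges.

Lemma 2 gives a reversible chain that attains these targets. As $(y_{j0}+y_{j1})/2=y_j$, discarding the bit leaves exactly $Q^{\otimes N}$. ∎

### A.4. Proof of Theorem 3(a)

Besides the inequalities for the extreme levels, the assumptions give
$$\varphi_s(s)>\varphi_s(0)\ \ (s\notin[0,1]),\qquad \varphi_s(s)<\varphi_s(0)\ \ (0<s<1),$$
$$u(P)>v(Q),\qquad u(P^*)<v(P^*).$$
We lower the level of each donor in small steps, choosing a sink for each step.

*Sinks.* Let $\mathcal D$ be the compact set of pairs $(\tau,w)$ with $v\le w\le u$. We claim that each pair other than $(P,u(P))$ has a sink with
$$u'<v',\qquad u'<w,\qquad m+w<m'+v',\qquad m+w<m'+w.$$
The argument of Lemma 3(i) reduces this to $\varphi_s(a)>m+sw$ for $s\le1$ and $a\le\min\{0,s\}$. There are four cases.

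- For $s<0$: $m+sw\le m+sv\le\varphi_s(0)<\varphi_s(s)\le\varphi_s(a)$.
- For $s=0$: $u\ge v$ forces $\tau\ne P^*$, so $m<0\le a\,(u(P^*)-v(P^*))\le\varphi_0(a)$.
- For $0<s<1$: $m+sw\le m+su\le\varphi_s(s)<\varphi_s(0)\le\varphi_s(a)$.
- For $s=1$: $m+w<0\le\varphi_1(a)$.

*Sources.* Every $\tau\ne Q$ has a source with $v'<u'$, $v<u'$ and $m+v<m'+u'$. This is the argument of Lemma 3(ii) with $\theta=0$. In that case $a\ge s$, and for $s>1$ convexity gives $\varphi_s(a)\ge\varphi_s(s)>\varphi_s(0)$.

*The plan.* Choose a neighborhood $U$ of $(P,u(P))$ in $\mathcal D$ and a neighborhood $U_Q$ of $Q$ so that $u<v$ on $U_Q$ and $\inf_Uw>\sup_{U_Q}v$. As in Step 1, choose finite covers of $\mathcal D\setminus U$ and of $\{u\le v\}\setminus U_Q$, with distinct sinks and sources of full support. Now $m+w$ and $w$ play the roles of $m+u$ and $v$ for the sinks. Let $\delta$ be a margin for all these inequalities.

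Fix an integer $k_0$ with $\max(u-v)/k_0\le\delta/2$. For a donor type put $w_l=u-l(u-v)/k_0$. Replace it by $k_0$ formal donors $(\tau,l)$, $1\le l\le k_0$, each of mass $\rho_\tau$, with initial level $e^{Nw_{l-1}}$ and target $e^{Nw_l}$. Such a donor is a root if $(\tau,w_{l-1})\in U$. Otherwise its parent is the sink assigned to $(\tau,w_{l-1})$. A non-root acceptor with source $\sigma$ has parent $(\sigma,1)$.

For a source, $w_1\le u-\delta/k_0$, so $d_{(\sigma,1)}\ge\rho_\sigma x_\sigma/2$ for large $N$. Thus again $d_{\rm child}\ll d_{\rm parent}$, and Step 2 gives a plan.

Split each sink as in Step 4, but without a bit. Its sequences have equal equilibrium masses and there are at least two of them, so they can be divided into two blocks of mass at least $\rho_j/3$ each. The estimates of Step 4 hold with $3$ in place of $2$. Since $w_{l-1}-w_l\le\delta/2$, every edge now satisfies
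$$\text{target of the acceptor block}\ \ll\ \text{target of the formal donor}. \tag{15}$$

*The stages.* At stage $l$, carry out the flows of the donors $(\tau,l)$. An acceptor block never ends a stage above its final target. Hence (15) gives (14) at every stage, and Lemma 2 realizes the stage by one reversible chain.

After $k_0$ stages every type has its required total probability, and the level is constant on every type except the sinks. One more reversible chain connects the two blocks of each sink. As its rates tend to infinity, the result tends to $Q^{\otimes N}$. So $k=k_0+1$ suffices, independently of $N$. ∎
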